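# The Critical Clipping Threshold of Stochastic Momentum Methods with Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic heavy ball and Nesterov methods with gradient clipping and additive Gaussian noise are known to converge almost surely (a.s.) when the momentum is fixed and the clipping threshold $q$ exceeds the gradient-noise bound $\sigma_g$. We determine which thresholds remain safe when the momentum $\beta_t$ tends to one. Let the step size be of order $t^{-a}$ and $1-\beta_t$ of order $t^{-b}$, subject to Robbins–Monro conditions. On smooth convex $G$-Lipschitz objectives, the critical threshold is exactly $\sigma_g$ when $a>2b$. When $a<2b$ it jumps to $G+\sigma_g$, the level at which clipping never acts, and below this level the iterates can escape to infinity at rate $t^{2b-a}$. On strongly convex objectives with condition number arbitrarily close to one, such escape occurs for every $q$ with exact gradients, and this rate is the largest possible. In particular, clipping can turn the $O(t^{-2})$ error of Nesterov's classical method, started from rest and run without noise, into an error of order $t^4$.

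## I. Introduction

Private and robust training procedures often clip each stochastic gradient, add Gaussian noise [1], and pass the result to a momentum method. Mukherjee and Liu [2] proved that the resulting heavy-ball and Nesterov methods (SHB-CN and SNAG-CN) drive the gradient to zero a.s. for every fixed momentum $\beta<1$, provided that $q>\sigma_g$. This condition involves only the noise, so the true gradient may be clipped arbitrarily heavily.

Acceleration [3], [4] and several last-iterate schemes [5], [6] use $\beta_t\to1$ instead. The argument of [2] treats the velocity as a small error, and its constants blow up in this limit. The usual substitute, mechanical energy, is unavailable because a clipped gradient field need not have a potential. It is therefore unclear how much momentum the condition $q>\sigma_g$ can tolerate.

The closest negative results have other causes. Koloskova et al. [7] and Nekrasova et al. [8] show that noise exceeding the threshold biases clipped SGD away from the minimizer. Lessard et al. [9] and Goujaud et al. [10] construct bounded cycles of the unclipped heavy-ball method with constant parameters. Devolder et al. [11] show that accelerated methods accumulate worst-case oracle errors. On the positive side, the accelerated clipped method of [12] uses thresholds above the true gradient norm. Peng et al. [13] give a reason to want $\beta_t\to1$: in their heavy-tailed setting, clipped momentum helps only if its memory grows.

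We find the exact critical threshold on both sides of the line $a=2b$, and the exact worst-case growth rate on strongly convex objectives when $a<2b$. The convergence proofs adapt standard supermartingale arguments. The main contribution is the divergence analysis. We construct a nearly round convex function whose level sets carry small asymmetric ripples. Its gradient has no circulation, but its clipped gradient exerts a net torque at third order in the ripple size. With long memory, this torque drives the iterates along a stable outward spiral.

## II. Preliminaries and Assumptions

**Problem statement:** We minimize $f:\mathbb R^d\to\mathbb R$, with minimum $f^*=f(x^*)$, and ask for which $q$ the following methods satisfy $\nabla f(x_t)\to0$ a.s.

**Definition 1 (SHB-CN and SNAG-CN).** Given $y_1$ and $v_1=0$, iterate
$$x_t=y_t+\nu\beta_tv_t,\qquad v_{t+1}=\beta_tv_t-\alpha_tg_t,\qquad y_{t+1}=y_t+v_{t+1},\tag{1}$$
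$$g_t=\operatorname{clip}_q(\nabla f(x_t;\xi_t))+q\zeta_t .$$
Here $\operatorname{clip}_q$ is the projection onto the ball of radius $q>0$, and the samples $\xi_t$ and $\zeta_t\sim\mathcal N(0,\sigma_{CN}^2I)$ are independent. The choice $\nu=0$ gives SHB-CN and $\nu=1$ gives SNAG-CN. All results hold for both.

Write $\mathbb E_t$ for expectation given the history before step $t$, and $h_t:=\mathbb E_tg_t$. Then $\|h_t\|\le q$ and $\mathbb E_t\|g_t\|^2\le Q^2:=q^2(1+d\sigma_{CN}^2)$.

**Definition 2 (Schedules).** We take $\alpha_t>0$ and $\beta_t\in[0,1)$ such that, for all large $t$,
$$\alpha_t=A(t+t_0)^{-a},\qquad \delta_t:=1-\beta_t=B(t+t_0)^{-b},$$
where $A,B>0$, $a\in\mathbb R$, $b\in[0,1]$, and $B\ge1$ if $b=1$. A schedule is *Robbins–Monro* (RM) if $b<1$ and $\frac12<a-b\le1$.

**Remark 1.** For an RM schedule, the effective step $\alpha_t/\delta_t$ is square summable but not summable. Fixed momentum, as in [2], is $b=0$. Nesterov's classical schedule is $a=0$, $b=1$, $B=3$.

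**Assumption 1 ($L$-smoothness).** $f$ attains its minimum and $\nabla f$ is $L$-Lipschitz.

**Assumption 2 (Bounded noise).** $\nabla f(x;\xi)$ is unbiased and $\|\nabla f(x;\xi)-\nabla f(x)\|\le\sigma_g$ a.s.

**Assumption 3 (Convex and $G$-Lipschitz).** $f$ is convex and $\|\nabla f\|\le G$.

**Assumption 4 (Strong convexity).** $f$ is $\mu$-strongly convex, with $\mu>0$.

**Definition 3 (Safe threshold).** Fix $L,G,\sigma_{CN}>0$, $\sigma_g\ge0$ and a schedule. A threshold $q$ is *safe* if $\nabla f(x_t)\to0$ a.s. for every dimension, starting point and problem satisfying Assumptions 1–3.

## III. Background and Lemmas on Supermartingales

**Proposition 1 (Robbins and Siegmund [14]).** Let $X_t,Y_t,Z_t$ be nonnegative and adapted, with $\mathbb E_tY_{t+1}\le Y_t-X_t+Z_t$ and $\sum Z_t<\infty$ a.s. Then a.s. $Y_t$ converges and $\sum X_t<\infty$.

We use a time-varying form of the change of variables in [2], [6].

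**Lemma 1.** Let $b<1$ and define
$$c_t=\sum_{j\ge t}\prod_{i=t}^j\beta_i,\quad \bar\delta_t=\frac1{1+c_{t+1}},\quad \eta_t=\frac{\alpha_t}{\bar\delta_t},\quad m_t=c_tv_t,\quad z_t=y_t+m_t .$$
Then $\bar\delta_t/\delta_t\to1$, $c_{t+1}-c_t\to0$, and
$$z_{t+1}=z_t-\eta_tg_t,\qquad m_{t+1}=(1-\bar\delta_t)(m_t-\eta_tg_t),\qquad \|z_t-x_t\|\le\|m_t\|.\tag{2}$$
Moreover, every nonnegative sequence with $X_{t+1}\le(1-\bar\delta_t)X_t+O(\bar\delta_tt^\lambda)$ is $O(t^\lambda)$.

*Proof.* The identity $c_t=\beta_t(1+c_{t+1})$ gives (2) and $c_{t+1}-c_t=\delta_t/\bar\delta_t-1$. Put $\Pi_j=\prod_{i=t+1}^j\beta_i$. Since $b<1$, we have $\Pi_j/\delta_j\to0$ and
$$\frac{\Pi_j}{\delta_j}-\frac{\Pi_{j+1}}{\delta_{j+1}}=\Pi_j\Big(1+\frac1{\delta_j}-\frac1{\delta_{j+1}}\Big)=\Pi_j(1+o(1)).$$
Summing over $j\ge t$ gives $1/\delta_t=(1+o(1))/\bar\delta_t$. The last claim follows by induction, because $(1+1/t)^\lambda=1+o(\bar\delta_t)$. ∎

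The alignment bound of [2] carries a factor $1-\sigma_g/q$. We need one that survives at $q=\sigma_g$.

**Proposition 2 (Alignment).** Let $\mathbb Ew=0$, $\|w\|\le q$, $g\in\mathbb R^d$ and $h=\mathbb E\operatorname{clip}_q(g+w)$. Then
$$\langle g,h\rangle\ge\|h\|^2,\qquad \langle g,h\rangle\ge\frac{q\|g\|^2}{2(q+\|g\|)}.$$

*Proof.* Projections are firmly nonexpansive and $\operatorname{clip}_q(w)=w$, so
$$\langle g,\operatorname{clip}_q(g+w)-w\rangle\ge\|\operatorname{clip}_q(g+w)-w\|^2.$$
Jensen's inequality gives the first bound.

For the second, let $r=\|g\|>0$ and $s=\langle w,g\rangle/r$. Clipping multiplies $g+w$ by a factor in $[q/(q+r),1]$. Hence
$$\frac{\langle g,h\rangle}r\ge\frac q{q+r}\mathbb E(r+s)_+-\mathbb E(r+s)_-=\frac r{q+r}\big(q-\mathbb E(r+s)_-\big),$$
and $\mathbb E(r+s)_-\le\mathbb Es_-=\frac12\mathbb E|s|\le q/2$. ∎

## IV. Almost Sure Convergence Analysis

### A. Short Memory

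**Theorem 1 (Convergence for $q\ge\sigma_g$).** Suppose Assumptions 1 and 2 hold and the schedule is RM with $\limsup L\alpha_t/\delta_t^2<1$, as is automatic when $a>2b$. If $q\ge\sigma_g$, then $\nabla f(x_t)\to0$ a.s. If $q<\sigma_g$ and $a>2b$, then $q$ is not safe.

*Proof.* Put $D_t=\langle\nabla f(x_t),h_t\rangle$. By (2), smoothness, and convexity of $\|\cdot\|^2$,
$$\mathbb E_tf(z_{t+1})\le f(z_t)-\eta_tD_t+L\eta_t\|m_t\|\|h_t\|+\tfrac L2Q^2\eta_t^2,$$
$$\mathbb E_t\|m_{t+1}\|^2\le(1-\bar\delta_t)\|m_t\|^2+\frac{\eta_t^2}{\bar\delta_t}\|h_t\|^2+Q^2\eta_t^2.\tag{3}$$
Also, $\sum\eta_t(g_t-h_t)$ converges a.s., being an $L^2$-bounded martingale.

Let $q\ge\sigma_g$, so that $\|h_t\|^2\le D_t$. Choose $\lambda<1$ with $L\eta_t\le\lambda\bar\delta_t$ for large $t$. Young's inequality gives
$$L\eta_t\|m_t\|\|h_t\|\le\tfrac12\eta_tD_t+\tfrac12\lambda L\bar\delta_t\|m_t\|^2.$$
Thus $Y_t=f(z_t)-f^*+\frac L2\|m_t\|^2$ satisfies
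$$\mathbb E_tY_{t+1}\le Y_t-\tfrac{1-\lambda}2\big(\eta_tD_t+L\bar\delta_t\|m_t\|^2\big)+LQ^2\eta_t^2 .$$
By Proposition 1, $\sum\eta_tD_t$ and $\sum\bar\delta_t\|m_t\|^2$ are finite. Applying it again to (3) shows that $\|m_t\|$ converges, necessarily to zero.

We conclude with the upcrossing argument of [15]. Let $r_t=\|\nabla f(x_t)\|$. By Proposition 2, $\sum_{t:\,r_t>\epsilon}\eta_t<\infty$ for every $\epsilon>0$, so $\liminf r_t=0$. By (2), uniformly in $t>s$ as $s\to\infty$,
$$|r_t-r_s|\le Lq\sum_{s<i<t}\eta_i+o(1).$$
The right side would tend to zero along infinitely many upcrossings of $[\epsilon,2\epsilon]$. There are therefore only finitely many, and $r_t\to0$.

Now let $q<\sigma_g$ and $a>2b$. We use two-point noise, as in [7]. Take $d=1$ and $f'(x)=\operatorname{clip}_G(Lx)$. Let the noise equal $\sigma_g$ with probability $q/(q+\sigma_g)$, and $-q$ otherwise. On the event $f'(x_t)\to0$, we have $x_t\to0$ and
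$$h_t\to\frac{q(q-\sigma_g)}{q+\sigma_g}<0.$$
Hence $z_t\to\infty$ and $|m_t|\to\infty$ on this event. But (3) and Lemma 1 give $\mathbb E|m_t|^2=O(t^{4b-2a})\to0$, so the event is null by Fatou's lemma. ∎

### B. Long Memory

When clipping never acts, long memory is harmless. The proof follows the iterate-averaging argument of [6].

**Theorem 2 (Convergence for $q\ge G+\sigma_g$).** Suppose Assumptions 1–3 hold, the schedule is RM with $a<2b$, and $q\ge G+\sigma_g$. Then a.s. $f(y_t)-f^*=O(t^{a-2b})$ and $\nabla f(x_t)\to0$.

*Proof.* Here $h_t=\nabla f(x_t)$. Put $P_t=f(y_{t-1+\nu})-f^*$ and $\lambda_t=\eta_t(1+c_{t+\nu})=\Theta(t^{2b-a})$. Since $z_t-x_t=c_{t+\nu}(x_t-y_{t-1+\nu})$, convexity gives
$$\mathbb E_t\|z_{t+1}-x^*\|^2\le\|z_t-x^*\|^2-2\lambda_t(f(x_t)-f^*)+2(\lambda_t-\eta_t)P_t+Q^2\eta_t^2 .$$
Smoothness gives $\mathbb E_tP_{t+1}\le f(x_t)-f^*+\frac L2Q^2\alpha_t^2$.

Because $\alpha_t$ eventually decreases and $c_{t+1}-c_t\to0$, we have $\lambda_t-\eta_t\le\lambda_{t-1}$ for large $t$. Therefore $Y_t=\|z_t-x^*\|^2+2\lambda_{t-1}P_t$ satisfies $\mathbb E_tY_{t+1}\le Y_t+O(\eta_t^2)$, and is a.s. bounded. This proves the rate, and hence $\nabla f(y_t)\to0$. Finally, $x_t-y_{t+\nu}=\nu\alpha_tg_t\to0$ a.s. ∎

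The next bound holds for every threshold. Section V shows that it is attained.

**Theorem 3 (Growth bound).** Let $b>0$ and $a<2b$. If $b=1$, or if Assumptions 1, 2 and 4 hold, then $\|x_t\|=O(t^{2b-a})$ a.s.

*Proof.* Let $b=1$. Since $\sum_{i\le t}\|g_i\|=O(t)$ a.s. and $B-a>-1$,
$$\|v_{t+1}\|\le Ct^{-B}\sum_{i\le t}i^{B-a}\|g_i\|=O(t^{1-a}).$$
Summing proves the claim.

Let $b<1$ and $T_t=t^{2b-a}$. Define $\hat m_1=0$ and $\hat m_{t+1}=(1-\bar\delta_t)(\hat m_t-\eta_tq\zeta_t)$. By Lemma 1, this Gaussian vector has second moment $O(t^{-b}T_t^2)$, so $\hat m_t=o(T_t)$ a.s. The same lemma gives $m_t-\hat m_t=O(T_t)$. Thus $\tilde z_t=z_t-\hat m_t-x^*$ satisfies
$$\tilde z_{t+1}=\tilde z_t-\eta_t\big(\operatorname{clip}_q(\nabla f(x_t;\xi_t))+o(1)\big),\qquad x_t-x^*=\tilde z_t+O(T_t).$$

Suppose $\|\tilde z_t\|\ge CT_t$, with $C$ and $t$ large. The sampled gradient is then within $\frac\mu2\|\tilde z_t\|$ of $\nabla f(x^*+\tilde z_t)$. Its clipped version consequently has inner product at least $\frac{q\mu}{4L}\|\tilde z_t\|$ with $\tilde z_t$. As $\eta_t=o(T_t)$, we get $\|\tilde z_{t+1}\|\le\|\tilde z_t\|$. At all other times $\|\tilde z_t\|$ increases by $o(T_t)$. Hence $\tilde z_t=O(T_t)$. ∎

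## V. Last-Iterate Divergence Analysis

Let $d\in\{2,3\}$. Write $r=\|x\|$, let $(\rho,\theta)$ be the polar coordinates of the first two components of $x$, and let $e_r,e_\rho,e_\theta$ be the corresponding unit vectors. In the plane, $\rho=r$.

### A. A Convex Function Whose Unit Normal Exerts a Torque

Fix $M\ge5$ and the cone $\mathcal C=\{\rho\ge(2M)^{-3/2}r\}$. Let $\chi$ be smooth, zero near $0$, and equal to $1$ near $[(2M)^{-3/2},1]$. For $\kappa>0$ and an integer $n\ge1$, define
$$N(x)=r+\frac\kappa{n^2}\,\rho\,\chi(\rho/r)\,p(n\theta),\qquad p(\psi)=\sin\psi+\tfrac12\sin2\psi .\tag{4}$$
A bar denotes the mean over $\psi$. We have $\overline p=\overline{p'}=\overline{pp'}=0$, $\overline{p'^2}=1$ and $\overline{p'^3}=\frac34$.

**Lemma 2 (Torque).** Off the origin and uniformly in $n$,
$$N/r=1+O(\kappa),\qquad\|\nabla N\|=1+O(\kappa),\qquad\nabla^2(N^2/2)=I+O(\kappa).$$
For small $\kappa$, $N$ is convex. Fix such a $\kappa$ and put
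$$u=\Big(1-\frac{\kappa^2}{2n^2}\Big)^{-1}\frac{\nabla N}{\|\nabla N\|},\qquad \varepsilon=\frac{3\kappa^3}{8n^3}.\tag{5}$$
Then, on $\mathcal C$,
$$u=e_r-\varepsilon e_\theta+\tfrac1nF(x,n\theta)+O(n^{-4}),\qquad F(x,\psi)=\kappa p'(\psi)e_\theta+\tfrac1nF_1(x,\psi).$$
Here $F_1$ is a mean-zero trigonometric polynomial in $\psi$ of degree at most $6$. Its coefficients are smooth and $0$-homogeneous in $x$, with derivatives bounded at $r=1$ uniformly in $n$.

*Proof.* On the unit sphere, the perturbation in (4) and its first two derivatives are $O(\kappa)$. This gives the three estimates. For small $\kappa$, the function $N$ is positive, $1$-homogeneous, and has convex sublevel sets. It is therefore convex.

On $\mathcal C$,
$$\nabla N=e_r+\frac\kappa np'e_\theta+\frac\kappa{n^2}p\,e_\rho,\qquad \frac1{\|\nabla N\|}=1-\frac1{n^2}\Big(\frac{\kappa^2}2p'^2+\kappa\frac\rho rp\Big)+O(n^{-4}).$$
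Up to $O(n^{-4})$, the product has mean $(1-\frac{\kappa^2}{2n^2})e_r-\frac{\kappa^3}{2n^3}\overline{p'^3}\,e_\theta$. The remaining terms have the stated form. ∎

We also use the planar field
$$u=e_r-\varepsilon e_\theta.\tag{6}$$

### B. Energy Constructions

For $u$ as in (5) or (6), and $k\in[0,1]$, consider the flow
$$\dot x=v,\qquad\dot v=-\gamma v-u(x),\qquad\dot\gamma=-k\gamma^2.\tag{7}$$
Define the angular momentum $\ell=\rho\langle v,e_\theta\rangle$ and the energy $E=\frac12\|v\|^2+r$. When $\ell>0$, put
$$S=E/\ell^{2/3},\qquad\omega=\gamma\ell^{1/3}.$$
These measure the shape of the orbit and the relative strength of friction. Both are *invariant*, meaning unchanged by $(x,v,\gamma)\mapsto(\lambda^2x,\lambda v,\gamma/\lambda)$. The AM–GM inequality gives
$$r\|v\|\le(2E/3)^{3/2},\qquad\text{and hence}\qquad 1\ge\rho/r\ge\big(3/(2S)\big)^{3/2}.\tag{8}$$

Let $\mathcal D=\{\ell>0,\ S\le2M,\ 0\le\omega\le1\}$. Its slice $\ell=1$ is compact, and there $x\in\mathcal C$ and $\frac1{2M}\le\rho\le2M$. For a function $\Gamma$ of the state, write $\Gamma'=\ell^{1/3}\dot\Gamma$.

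**Lemma 3 (Energies).** There is $\omega_0\in(0,1)$, depending only on $M$ and $\kappa$, such that the following holds for all small enough $\varepsilon$, uniformly in $k\in[0,1]$. There are smooth functions $U,Z$ on $\mathcal D$, with $Z$ and $U-\log\ell$ invariant, such that for $\omega\le\omega_0$,
$$|U-\log\ell|\le\tfrac1{10},\qquad \frac\varepsilon{3M}-\omega\le U'\le3M\varepsilon-\omega,\tag{9}$$
$$|Z-S|\le\tfrac12,\qquad Z'\le-\tfrac23\varepsilon(Z-3).\tag{10}$$

*Proof.* By scaling, it suffices to verify the estimates at $\ell=1$. Let $\mathcal L$ denote differentiation along (7) with $u$ replaced by $e_r$.

*Step 1: removing the ripples.* Let $\Gamma$ be $\log\ell$ or a smooth invariant function. We construct $\hat\Gamma$, differing from $\Gamma$ by an invariant function of size $O(\varepsilon^{2/3})$, such that
$$\hat\Gamma'=\mathcal L\Gamma+\varepsilon\langle e_\theta,\nabla_v\Gamma\rangle+O(\varepsilon^{4/3})\quad\text{at }\ell=1.\tag{11}$$
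For (6), take $\hat\Gamma=\Gamma$. For (5) we use classical higher-order averaging [16].

Let $\Omega=\dot\theta=\ell/\rho^2>0$. On functions of $(x,v,\gamma,\psi)$ evaluated at $\psi=n\theta$, differentiation along (7) acts as
$$n\Omega\,\partial_\psi+\mathcal L+\big\langle\varepsilon e_\theta-\tfrac1nF+O(n^{-4}),\nabla_v\big\rangle .$$
Let $\Gamma_2,\Gamma_3,\Gamma_4$ be the mean-zero periodic solutions of
$$\Omega\partial_\psi\Gamma_2=\langle F,\nabla_v\Gamma\rangle,\qquad\Omega\partial_\psi\Gamma_3=-\mathcal L\Gamma_2,$$
$$\Omega\partial_\psi\Gamma_4=-\mathcal L\Gamma_3+\langle F,\nabla_v\Gamma_2\rangle-\overline{\langle F,\nabla_v\Gamma_2\rangle}.$$
Each right side has mean zero, so the solutions exist. They are invariant, and their derivatives are bounded on the slice uniformly in $n$ and $k$.

Put $\hat\Gamma=\Gamma+\sum_{j=2}^4n^{-j}\Gamma_j$. Then
$$\hat\Gamma'=\mathcal L\Gamma+\varepsilon\langle e_\theta,\nabla_v\Gamma\rangle-n^{-3}\,\overline{\langle F,\nabla_v\Gamma_2\rangle}+O(n^{-4}).$$
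Up to $O(1/n)$, the phase enters $F$ only through the factor $p'$, and enters $\nabla_v\Gamma_2$ only through the factor $p$. Since $\overline{pp'}=0$, the remaining mean is $O(1/n)$. This proves (11).

*Step 2: angular momentum.* Let $U=\hat\Gamma$ for $\Gamma=\log\ell$. Since $\mathcal L\ell=-\gamma\ell$, (11) reads $U'=-\omega+\varepsilon\rho+O(\varepsilon^{4/3})$, which gives (9). The invariant function $\hat\omega=\gamma e^{U/3}$ is within a factor $e^{1/30}$ of $\omega$, and
$$\hat\omega'=\hat\omega\,(U'/3-k\omega).\tag{12}$$

*Step 3: shape.* Let $W=(E+\frac23\gamma\langle x,v\rangle)/\ell^{2/3}=S+O(\omega)$. From $\mathcal LE=-\gamma\|v\|^2$ and $\mathcal L\langle x,v\rangle=\|v\|^2-r-\gamma\langle x,v\rangle$, we obtain
$$\mathcal LW=-\big(\tfrac29+\tfrac23k\big)\gamma^2\langle x,v\rangle/\ell^{2/3}.\tag{13}$$
Hence (11) gives
$$\hat W'=\varepsilon\big(\rho^{-1}-\tfrac23S\rho\big)+O(\omega^2+\varepsilon\omega+\varepsilon^{4/3}).$$
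The invariant function $W_1=\frac13(1+\frac23S)\langle v,e_\rho\rangle/\ell^{1/3}$ satisfies
$$W_1'=\tfrac13\big(1+\tfrac23S\big)\big(\rho^{-3}-\rho/r\big)+O(\omega+\varepsilon^{1/3}).$$
Using $\rho/r\le1$, $\rho^{-3}+2\ge3\rho^{-1}$ and $\rho^{-3}+3\rho\ge4$, we get
$$(\hat W-\varepsilon W_1)'\le\varepsilon\big(1-\tfrac23S\big)+O(\omega^2+\varepsilon\omega+\varepsilon^{4/3}).$$

By (9) and (12), $\hat\omega'\le-\omega^2/4+O(\varepsilon\omega)$. Set $Z=\hat W-\varepsilon W_1+C_1\hat\omega$, with $C_1$ large enough to absorb the $\omega^2$ term. Then
$$Z=S+O(\omega+\varepsilon^{2/3}),\qquad Z'\le\varepsilon\big(1-\tfrac23S+O(\omega+\varepsilon^{1/3})\big).$$
This gives (10) for small $\omega_0$ and $\varepsilon$. ∎

### C. Trapping the Iterates

Fix a schedule with $b>0$ and $a<2b$, and a constant $\bar q>0$. Put
$$(B',k)=(B,0)\ \text{ if }b<1,\qquad (B',k)=\Big(B-\frac a2,\ \frac{1-a/2}{B-a/2}\Big)\ \text{ if }b=1 .$$
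In both cases $B'>0$ and $k\in[0,1]$. Define
$$\Delta_t=\sqrt{\bar q\alpha_t},\qquad V_t=\frac{v_t}{\Delta_{t-1}},\qquad\gamma_t=\frac{B'(t+t_0)^{-b}}{\Delta_t},\qquad\Xi_t=(y_t,V_t,\gamma_t).$$

**Lemma 4 (Stable spiral).** Fix $u$ as in Lemma 3, with $\varepsilon\le\omega_0/(30M)$. Suppose that $h_t=\bar q\,u(x_t)$ whenever $\|x_t\|\ge r_0$, and that
$$\Xi_{t_*}\in\mathcal O:=\{\ell>0,\ S<M,\ \varepsilon<\omega<\omega_0/2\}.$$
With conditional probability tending to one as $t_*\to\infty$, uniformly on $\mathcal O$, the following hold for all $t\ge t_*$.

(a) Both $\|x_t\|$ and $\|y_t\|$ lie in $[C^{-1}t^{2b-a},Ct^{2b-a}]$, with $C$ independent of $t_*$.

(b) Either $\rho(x_t)\ge\|x_t\|/7$ or $\|x_t\|\le C_M\,\ell(\Xi_{t_*})^{2/3}$, where $C_M$ depends only on $M$.

*Proof.* Let $T$ be the first time after $t_*$ at which $\Xi_t$ leaves
$$\mathcal R=\{\ell>0,\ S\le M+2,\ \varepsilon/(40M)\le\omega\le\omega_0\}.$$
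For $t_*\le t<T$, put $s_t=\Delta_t/\ell(\Xi_t)^{1/3}=\Delta_t\gamma_t/\omega(\Xi_t)=O(t^{-b})$. On $\mathcal R$, the norm $\|y_t\|$ is comparable to $\ell^{2/3}=\omega^2/\gamma_t^2$, and $\|x_t-y_t\|=O(s_t)\|y_t\|$. So (a) holds before $T$, and $\|x_t\|\ge r_0$ there if $t_*$ is large.

With $w_t=(g_t-h_t)/\bar q$, the iteration (1) becomes
$$V_{t+1}=\big(1-\Delta_t\gamma_t(1+o(1))\big)V_t-\Delta_t(u(x_t)+w_t),$$
$$y_{t+1}=y_t+\Delta_tV_{t+1},\qquad\gamma_{t+1}=\gamma_t-\Delta_t\gamma_t^2(k+o(1)).$$
After scaling $\Xi_t$ to $\ell=1$, this is a noisy Euler step of length $s_t$ for (7).

The noise $w_t$ is a bounded martingale difference plus an independent Gaussian. Hence $\mathbb E_te^{\langle\lambda,w_t\rangle}\le e^{C\|\lambda\|^2}$ for all vectors $\lambda$. In particular, with probability tending to one, $\|w_t\|\le t^{b/4}$ for all $t\ge t_*$. On this event every rescaled step is $o(1)$, and Taylor's formula gives, for $\Gamma\in\{Z,U,\log\hat\omega\}$,
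$$\Gamma(\Xi_{t+1})-\Gamma(\Xi_t)=s_t\big(\Gamma'(\Xi_t)+o(1)\big)+s_t\langle d_t,w_t\rangle .$$
Here $d_t$ is bounded and determined by the history. Set $s_t=0$ and $d_t=0$ for $t\ge T$.

Let $\iota=\varepsilon/(50M)$. For fixed $t$, take $\lambda=ct^b$ with $c$ small. Since $s_i=O(t^{-b})$ for $i\ge t$, both processes
$$\exp\Big(\lambda\sum_{i=t}^{j-1}s_i\big(\pm\langle d_i,w_i\rangle-\iota\big)\Big),\qquad j\ge t,$$
are supermartingales. By the maximal inequality, each exceeds $e^{\lambda\iota}$ with probability at most $e^{-c\iota t^b}$. This is summable in $t$. Thus, with probability tending to one, for all $t_*\le t<j\le T$,
$$\Big|\Gamma(\Xi_j)-\Gamma(\Xi_t)-\sum_{i=t}^{j-1}s_i\Gamma'(\Xi_i)\Big|\le\iota+2\iota\sum_{i=t}^{j-1}s_i .\tag{14}$$

Inequality (14) yields a barrier principle. Suppose $\Gamma'\le-2\iota$ on $\mathcal R\cap\{\Gamma\ge c\}$. Once $\Gamma\le c$, it stays below $c+2\iota$ until time $T$: apply (14) from one step after the most recent time at which $\Gamma\le c$. The same holds for $-\Gamma$. By (9), (10) and (12), we have three barriers:

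- $Z'\le-\frac23\varepsilon$ where $Z\ge4$.
- $(\log\hat\omega)'\le-\omega_0/10$ where $\hat\omega\ge0.55\,\omega_0$.
- $(\log\hat\omega)'\ge\varepsilon/(25M)$ where $\hat\omega\le\varepsilon/(20M)$.

Consequently $S\le M+\frac32$ and $\varepsilon/(30M)\le\omega\le0.7\,\omega_0$ before $T$. One further step of size $o(1)$ cannot leave $\mathcal R$. Hence $T=\infty$, proving (a).

For (b), let $t_1$ be the first time from $t_*$ on with $Z\le4$. From then on $S\le5$, so (8) gives $\rho(x_t)\ge\|x_t\|/7$. Up to $t_1$, the first barrier, (14) and $Z\ge1$ give $\sum s_i\le2M/\varepsilon$. By (9) and (14), $\log\ell$ increases by at most $7M^2$ during this period. Since $\|x_t\|\le2M\ell(\Xi_t)^{2/3}$, (b) follows. ∎

### D. The Critical Threshold

**Theorem 4 (Divergence in the plane).** There are problems on $\mathbb R^2$, with unique minimizer $0$, of each of the following types.

(i) For any $0<\mu<L$: a function satisfying Assumptions 1 and 4, with exact gradients. The same function serves for every $q$.

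(ii) For any $L,G>0$ and $q<G+\sigma_g$: a problem satisfying Assumptions 1–3, with exact gradients if $q<G$.

For each of them, every schedule with $b>0$ and $a<2b$, every $\sigma_{CN}>0$ and every starting point, with positive probability
$$\|x_t\|=\Theta(t^{2b-a})\qquad\text{and}\qquad\liminf_t\|\nabla f(x_t)\|>0 .$$

*Proof.* Take $M=5$. It suffices to arrange that $h_t=\bar q\,u(x_t)$ for large $\|x_t\|$, with $\varepsilon$ small. Indeed, the Gaussian noise gives $(y_{t_*},v_{t_*})$ full support, so $\Xi_{t_*}\in\mathcal O$ with positive probability. Lemma 4 then applies for large $t_*$. The required smallness of $\varepsilon$ is uniform in $k$, so the examples do not depend on the schedule.

*Type (i).* Take $f=\frac{L+\mu}4N^2$. By Lemma 2, its Hessian lies between $\mu I$ and $LI$ for small $\kappa$. Far from the origin, the clipped gradient is $q\nabla N/\|\nabla N\|=\bar qu$, with $u$ as in (5) and $\bar q=q(1-\frac{\kappa^2}{2n^2})$.

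*Type (ii), $q<G$.* Choose $q<q_1<q_1+2c<G$ and any $R>0$. Put $f=\Phi_R(N)$, where $\Phi_R(0)=0$ and
$$\Phi_R'(s)=\min\{Ls/2,\ q_1+cs/R,\ q_1+2c\}.\tag{15}$$
We have $0\le\Phi_R''\le L/2$ and $0\le\Phi_R'(s)\le Ls/2$. Since $N$ is convex, for small $\kappa$,
$$0\preceq\nabla^2f\preceq\tfrac L2\nabla^2(N^2/2)\preceq LI\quad\text{a.e.}$$
Also $\|\nabla f\|\le G$ everywhere, and $\|\nabla f\|\ge q$ where $N\ge2q_1/L$. There the clipped gradient is the same as for type (i).

*Type (ii), $G\le q<G+\sigma_g$.* Let $\nabla f=\min\{Lr,G\}e_r$, and choose $\sigma$ with $q-G<\sigma<\min\{\sigma_g,q\}$. Let $m(r)\in[0,r]$ be smooth, zero near $0$, and equal to $r$ for $r\ge1$. For $\xi$ uniform on $[0,2\pi)$, define
$$f(x;\xi)=f(x)+\frac\sigma j\,m(r)\sin(\theta+j\log r+\xi).$$
The gradient noise is centered and bounded by $\sigma+O(1/j)$, which is at most $\sigma_g$ for large $j$. For large $r$,
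$$\nabla f(x;\xi)=\Big(G+\sigma\cos\varphi+\frac\sigma j\sin\varphi\Big)e_r+\frac\sigma j\cos\varphi\;e_\theta,$$
with $\varphi$ uniform. Write its clipped mean as $\bar q(e_r-\varepsilon e_\theta)$. The constants $\bar q$ and $\varepsilon$ do not depend on $x$.

As $j\to\infty$, $\bar q\to\mathbb E\operatorname{clip}_q(G+\sigma\cos\varphi)$, which is positive by Proposition 2. Moreover,
$$j\bar q\varepsilon\to\sigma\,\mathbb E\Big[\Big(1-\frac q{|G+\sigma\cos\varphi|}\Big)_+\cos\varphi\Big].$$
The integrand is nonzero exactly when $\cos\varphi>(q-G)/\sigma$, a number in $[0,1)$, so the limit is positive. We obtain (6) with $\varepsilon>0$ as small as needed. ∎

**Corollary 1 (Critical clipping threshold).** For every RM schedule with $a\ne2b$,
$$q\text{ is safe}\iff q\ge\begin{cases}\sigma_g,&a>2b,\\ G+\sigma_g,&a<2b.\end{cases}$$
For every schedule with $b>0$ and $a<2b$, and all $q,\sigma_{CN}>0$ and $\mu<L$, the worst-case growth of $\|x_t\|$ under Assumptions 1, 2 and 4 is exactly of order $t^{2b-a}$.

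*Proof.* Combine Theorems 1, 2 and 4(ii) for the first claim, and Theorems 3 and 4(i) for the second. ∎

For example, fix an effective step of order $t^{-0.6}$. The critical threshold is $\sigma_g$ if $1-\beta_t=t^{-0.5}$, and $G+\sigma_g$ if $1-\beta_t=t^{-0.7}$.

**Remark 2 (Growing thresholds).** No polynomially growing threshold $q_t=q(t+t_0)^c$ rescues type (i). While clipping is active, this change only replaces $a$ by $a-c$. Lemma 4 then gives $\|x_t\|/q_t\ge C^{-1}t^{2b-a}$, so clipping stays active.

### E. Nesterov's Method Started from Rest

Theorem 4 relies on the injected noise to reach $\mathcal O$. For $b=1$, one more dimension makes this unnecessary. We create angular momentum with a non-radial perturbation that the trajectory later leaves behind, a device used by Ryu [17] for the unclipped Nesterov flow.

**Theorem 5 (Divergence from rest).** Let $b=1$, $a<2$, $q>0$, $\sigma_{CN}\ge0$ and $p_0\in(0,1)$. There are a function $f$ on $\mathbb R^3$ and a starting point such that, with exact gradients, $\|x_t\|$ and $\|y_t\|$ are $\Theta(t^{2-a})$ with probability at least $p_0$, and surely if $\sigma_{CN}=0$.

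The function can be chosen to satisfy Assumptions 1 and 4 for any $\mu<L$. Alternatively, it can be chosen to satisfy Assumptions 1 and 3, with linear growth, for any $G>q$.

*Proof.* Let $x^0=(0.1,0,\sqrt{0.99})$ and $K(x)=-K_0(x)\sin\theta$. Here $K_0\ge0$ is smooth, independent of $\theta$, positive at $x^0$, and compactly supported in
$$\mathcal B=\{0.8<r<1.2,\ 0<\rho<r/7\}.$$

*Step 1: a reference trajectory.* For a field $u$, the solution of (7) with $\gamma=1/(k\tau)$ that starts from rest at $x^0$ satisfies
$$x(\tau)=x^0+\int_0^\tau v(s)\,ds,\qquad v(\tau)=-\int_0^\tau(s/\tau)^{1/k}u(x(s))\,ds.\tag{16}$$
The kernel is bounded by one. Suppose $u$ is Lipschitz near the solution on a compact time interval. By Gronwall's inequality, the solution is then stable there under uniformly small changes of the field and small additive errors.

For $u=e_r$, the motion is radial with $r=1-\tau^2/(2+2/k)$. At the time $\tau_1$ when $r=\frac12$, we have $E\le\frac34$.

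Now let $u$ be the normalized gradient of $r+\kappa_1K$, with $\kappa_1>0$ small. By stability, $\cos\theta>0$ on $[0,\tau_1]$ and $E(\tau_1)<0.8$. Moreover,
$$\dot\ell=-\gamma\ell+\frac{\kappa_1K_0\cos\theta}{\|\nabla(r+\kappa_1K)\|},$$
so $\ell(\tau_1)>0$. Outside $\mathcal B$ the energy cannot increase. Since $r\le E$, the trajectory stays outside $\mathcal B$ after $\tau_1$.

Thereafter $\ell$ is a positive multiple of $\tau^{-1/k}$. In particular the trajectory avoids the origin, and $\ell,\omega\to0$. By (8) and (13), $W/S\to1$ and $\frac d{d\tau}\log W=O(\tau^{-2})$. Thus $S<M$ on $[\tau_1,\infty)$ for some $M\ge5$.

*Step 2: the objective.* Define $N$ by (4) with this $M$. Put $\tilde N=N+\kappa_1K$ and $N_R(x)=R\tilde N(x/R)$. Take
$$f=\tfrac{L+\mu}4N_R^2\qquad\text{or}\qquad f=\Phi_R(N_R).$$
Outside $R\mathcal B$, these are given by the formulas of Theorem 4, whose estimates also hold for $d=3$.

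Choose first $\kappa_1$ and then $\kappa$ small. Then $\nabla^2(\tilde N^2/2)$ is close to $I$ and $\|\nabla\tilde N\|$ is close to $1$. This settles the strongly convex case and the gradient bounds in the Lipschitz case. In the latter case, for large $R$ the middle branch of (15) is active on $R\mathcal B$, where
$$\nabla^2f(Rx)=R^{-1}\big(q_1\nabla^2\tilde N(x)+c\nabla^2(\tilde N^2/2)(x)\big).$$
Since $\nabla^2\tilde N\succeq-O(\kappa_1)I$, this matrix lies between $0$ and $LI$. In both cases clipping is active outside a ball whose radius does not depend on $R$.

*Step 3: entering the spiral.* Fix $\tau_*>\tau_1$ at which the reference trajectory has $\omega<\omega_0/2$ and $C_M\ell^{2/3}<\frac12$. As $n\to\infty$, the field (5) built from $\tilde N$ converges uniformly to the reference field. Fix $n$ so large that Lemma 4 applies and that the solution of (16) for this field satisfies, at time $\tau_*$,
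$$(x,v,\gamma)\in\mathcal O,\qquad C_M\ell^{2/3}<\tfrac12.\tag{17}$$

Start (1) at $y_1=Rx^0$. Put $\tau_t^R=R^{-1/2}\sum_{i<t}\Delta_i$, and let $t_*$ be the first index with $\tau_t^R\ge\tau_*$. While clipping is active,
$$\frac{V_{t+1}}{\sqrt R}=-\sum_{i\le t}\Pi_{i,t}\frac{\Delta_i}{\sqrt R}\big(u(x_i/R)+w_i\big),\qquad\Pi_{i,t}=\frac{\Delta_i}{\Delta_t}\prod_{j=i+1}^t\beta_j .$$
The weights $\Pi_{i,t}$ are bounded. As $i\to\infty$, uniformly in $t\ge i$,
$$\Pi_{i,t}=(1+o(1))(i/t)^{B-a/2}=(1+o(1))(\tau_i^R/\tau_t^R)^{1/k}.$$

As $R\to\infty$, the mesh $\max_{i\le t_*}\Delta_i/\sqrt R$ decays polynomially and $t_*$ grows polynomially. Each noise sum is Gaussian with variance at most a constant times the mesh. By a union bound, these sums vanish uniformly in probability.

The rescaled iteration is therefore a Riemann-sum approximation of (16) with vanishing error. Also $\sqrt R\,\gamma_{t_*}\to1/(k\tau_*)$. By Gronwall's inequality, $(y_{t_*}/R,\ V_{t_*}/\sqrt R,\ \sqrt R\,\gamma_{t_*})$ satisfies (17) with probability tending to one.

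*Step 4: escape.* Since $\mathcal O$ is invariant, $\Xi_{t_*}\in\mathcal O$. From this state, run the method with $N$ in place of $N_R$, using the same noise. Lemma 4 applies with constants independent of $R$. By part (b) and (17), this run never queries a point of $R\mathcal B$, so it coincides with the run on $f$. Part (a) gives the growth rate, with probability tending to one as $R\to\infty$. If $\sigma_{CN}=0$, the run is deterministic. ∎

**Corollary 2 (Clipped Nesterov method).** Consider Nesterov's method with constant step $\alpha\le1/L$, $\beta_t=(t-1)/(t+2)$, exact clipped gradients and no injected noise. The worst-case behaviour of $f(y_t)-f^*$ on $L$-smooth objectives is as follows.

| Objective class | Threshold | Worst case |
|---|---|---|
| Convex, $G$-Lipschitz | $q\ge G$ | $O(t^{-2})$ |
| Convex, $G$-Lipschitz | any $q<G$ | $\Theta(t^2)$ |
| $\mu$-strongly convex, $\mu<L$ | any $q$ | $\Theta(t^4)$ |

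*Proof.* In the first row clipping is inactive, and the bound is classical [3], [4]. The other rows follow from Theorems 3 and 5 with $a=0$. ∎

## VI. Conclusion

For Robbins–Monro schedules, the last-iterate guarantee of [2] extends to $q=\sigma_g$ and to momentum tending to one, as long as $a>2b$. For $a<2b$, the only safe thresholds on convex Lipschitz problems are those at which clipping never acts. On strongly convex problems no threshold then guarantees convergence, and the worst-case growth is exactly of order $t^{2b-a}$. The constants in our examples are not optimized, and the divergence probability in Theorem 4 may be very small. We have not determined the critical threshold on the line $a=2b$ when $LA\ge B^2$, nor whether Theorem 5 holds in the plane.
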